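# A General-Purpose Interior Method for Complementarity Constraints: Bounded Multipliers under a Curvature Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze a nonlinear programming method on mathematical programs with complementarity constraints (MPCCs). The method is not told which constraints express complementarity. It combines an $\ell_1$ interior-penalty iteration with a curvature test and stabilized Newton trial steps. We assume locally Lipschitz Hessians, a bounded level set of the constraint violation, and, at feasible points, either MPCC-LICQ or the constant rank and Guignard conditions. From every sufficiently nearly feasible start, the multipliers stay bounded and all limit points are strongly stationary. From other starts, the only alternative is an infeasible stationary point of the violation. With bounded multipliers, convergence is quadratic if a limit point satisfies the MPCC second-order sufficient condition for all its multipliers. Strict complementarity is not needed. Under a uniform MPCC-LICQ and from a nearly feasible start, accuracy $\epsilon$ takes $O(\epsilon^{-2})$ iterations, with a constant that is polynomial in the problem parameters. A variant that is given these parameters needs $O(\epsilon^{-3/2})$ evaluations. The global results follow from a new constraint qualification for general nonlinear programs.

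*Keywords:* MPCC, interior-point methods, exact penalty, constraint qualifications, strong stationarity, complexity.

## 1 Introduction

Consider the mathematical program with complementarity constraints (MPCC)

$$
\begin{array}{ll}
\text{minimize} & f(x)\\
\text{subject to} & c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\ge 0,\ i\in\mathcal I,\\
& 0\le x_1\perp x_2\ge 0,
\end{array}\tag{1.1}
$$

where $x=(x_0,x_1,x_2)$ and $x_1,x_2\in\mathbb R^p$. It can be passed to a nonlinear programming solver in the form

$$\text{minimize } f(x)\quad\text{subject to}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{1.2}$$

where the $g_j$ are the functions

$$\pm c_i\ \ (i\in\mathcal E),\qquad -c_i\ \ (i\in\mathcal I),\qquad -x_{1i},\quad -x_{2i},\quad x_{1i}x_{2i}\ \ (1\le i\le p). \tag{1.3}$$

The Karush-Kuhn-Tucker (KKT) points of this program are the *strongly stationary* points of (1.1) [9]. Local minimizers are strongly stationary under *MPCC-LICQ*, which asks that the vanishing functions among $c_i,x_{1i},x_{2i}$ have linearly independent gradients. This condition is generic [22]. The Mangasarian-Fromovitz constraint qualification (MFCQ), on the other hand, fails at every feasible point, so the usual convergence theory does not apply.

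Leyffer, López-Calva and Nocedal [17] call it "a laudable goal" to make general solvers so robust that MPCCs need no special algorithms. They then develop an interior method that does use the structure, by moving $x_1^Tx_2$ into the objective. Provided its inner iterations succeed, its limit points are C-stationary under MPCC-LICQ. They are strongly stationary if the penalty parameter happens to stay bounded. C-stationary points can have feasible descent directions, and the authors observe convergence to one in practice. Their superlinear rate requires strict complementarity and a sufficiently large penalty parameter.

Other work falls into three groups. The first consists of regularizations designed for MPCCs. With second-order information these reach M-stationary points, which can still have descent directions [3, 15, 21]. Strong stationarity of their limits requires further hypotheses; see the survey [20]. The second group makes combinatorial decisions about the pairs $(x_{1i},x_{2i})$ and can exclude descent directions [4, 10, 19].

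The third group ignores the structure. Sequential quadratic programming has a local theory [9]. Under MPCC-LICQ, augmented Lagrangian methods reach C-stationary points [16], or M-stationary points if they use second-order information [2]. Closest to this paper, Coulibaly and Orban [7] apply the elastic interior method of Gould, Orban and Toint [12] to MPCCs. They obtain strong stationarity when the penalty parameter stays bounded and a certificate of degeneracy otherwise.

Our aim is to prove this boundedness for a method of the third group. MFCQ asks for a direction that reduces the constraint violation. We ask only for two opposite trial steps, with a common correction, that reduce it *on average*. This condition is weaker than MFCQ and holds for (1.3) under MPCC-LICQ. It bounds the penalty parameter of an elastic barrier method that checks for strongly negative curvature. To our knowledge, no general-purpose method was previously shown to reach strongly stationary points without a hypothesis on its own multipliers or a nondegeneracy condition beyond MPCC-LICQ.

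Several ingredients are known. The barrier function is that of [12]. Anitescu, Tseng and Wright [3] used the negative curvature of $x_{1i}x_{2i}$ to show that exact second-order points of their MPCC penalty problem are complementary when the penalty is large. Hinder and Ye [14] give worst-case bounds for barrier methods with nonconvex constraints, in terms of Fritz John points; every feasible point of an MPCC is such a point. Our Newton step follows Hager [13] and Wright [23], with the identification rule of [8].

Section 2 states the method and motivates it with two examples. Section 3 introduces the constraint qualification, proves global convergence and the complexity bounds, and verifies the qualification for MPCCs. Section 4 proves quadratic convergence. Section 5 records what remains open.

## 2 A General-Purpose Interior-Penalty Method

In this section (1.2) is any nonlinear program, with each equality written as two inequalities. Let $t^+=\max\{t,0\}$, let $J$ be the Jacobian of $g$, and put $\mathcal L(x,\lambda)=f(x)+\lambda^Tg(x)$. Unmarked norms are Euclidean. We measure infeasibility and optimality by

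$$
V=\sum_j g_j^+,\qquad v=\max_j g_j^+,\qquad
\rho(x,\lambda)=\max\big\{\|\nabla_x\mathcal L(x,\lambda)\|,\ \|\min\{\lambda,-g(x)\}\|_\infty\big\}.
$$

Let $x^0$ be the starting point.

**Assumptions 2.1** *The functions $f,g_j$ have locally Lipschitz Hessians, and $\Omega=\{x: V(x)\le V(x^0)+1\}$ is bounded.*

Fix a compact convex set that contains all points within distance one of $\Omega$. On that set, let $L\ge1$ bound the values, gradients and Hessians of $f,g_j$, and the Lipschitz constants of the Hessians. The algorithm does not use $L$.

For $\pi\ge2$ and $0<\mu\le1$, the elastic barrier function is

$$f(x)+\sum_j\big[\pi u_j-\mu\log u_j-\mu\log(u_j-g_j(x))\big].$$

Minimizing over $u$ leaves, up to a constant,

$$\phi(x)=f(x)+\sum_j\psi(g_j(x)).$$

Here $\psi(0)=0$, and $\psi'(t)$ is the unique $\lambda\in(0,\pi)$ with

$$t=\frac{\mu}{\pi-\lambda}-\frac{\mu}{\lambda}. \tag{2.1}$$

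**Lemma 2.2** *Let $\lambda=\psi'(t)$ and $\omega=\min\{\lambda,\pi-\lambda\}$.*

1. *If $t>0$, then $\lambda>\pi/2$ and $(\pi-\lambda)t\le\mu$. If $t\le0$, then $\lambda|t|\le\mu$.*
2. *$0<\psi''(t)\le\omega^2/\mu\le\pi^2/(4\mu)$ and $\psi''(t)t^2\le\mu$.*
3. *The function $(\psi'')^{-1/2}$ has Lipschitz constant $\mu^{-1/2}$.*
4. *$0\le\pi t^+-\psi(t)\le2\sqrt{\pi\mu|t|}$.*

**Proof.** Part 1 and the bound $|t|\le\mu/\omega$ follow from (2.1). Put $a=1/(\pi-\lambda)$ and $b=1/\lambda$. As a function of $\lambda$, $t$ has derivatives $t'=\mu(a^2+b^2)$ and $t''=2\mu(a^3-b^3)$. Since $\psi''=1/t'$, Part 2 follows. The derivative of $(\psi'')^{-1/2}$ is $t''/(2t'^{3/2})$, which gives Part 3. For Part 4, note that $\psi'(t)$ differs from the derivative of $\pi t^+$ by at most $\min\{\pi,\mu/|t|\}\le\sqrt{\pi\mu/|t|}$, and integrate. □

At a point $x$, define

$$
\lambda_j=\psi'(g_j),\qquad W=\operatorname{diag}(\psi''(g_j)),\qquad H=\nabla^2_{xx}\mathcal L(x,\lambda),\qquad B=I+J^TWJ,
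$$

$$q=-B^{-1}\nabla\phi,\qquad \hat\lambda=\lambda+WJq,\qquad \|s\|_B=(s^TBs)^{1/2}.$$

A barrier problem counts as solved when

$$\text{(a)}\quad\|q\|_B\le\sqrt\mu/\pi,\qquad\qquad\text{(b)}\quad H+4B\succeq0. \tag{2.2}$$

Since $\nabla^2\phi=H+J^TWJ$, test (b) is weaker than $\nabla^2\phi\succeq0$. Its tolerance is never tightened.

If (a) fails, we search along $s=q$. If only (b) fails, a symmetric factorization yields $s$ with $s^T(H+4B)s<0$, and we choose its sign so that $\nabla\phi^Ts\le0$. In both cases we scale $s$ so that $\|s\|_B=\sqrt\mu$. We then take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with

$$\phi(x+ts)\le\phi(x)-t^2\mu/4. \tag{2.3}$$

Fast local convergence comes from a trial step. Given an index set $A$, let $\lambda^A(x)$ minimize $\|\nabla_x\mathcal L(x,\lambda)\|$ over the $\lambda\in[0,\pi]^m$ that vanish off $A$. This is a bound-constrained linear least-squares problem. With that multiplier and $r=\|\nabla_x\mathcal L\|+\|g_A\|$, the *Newton step* moves to $x+\Delta x$, where

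$$
\begin{pmatrix}\nabla^2_{xx}\mathcal L& J_A^T\\ J_A&-rI\end{pmatrix}
\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}
=-\begin{pmatrix}\nabla_x\mathcal L\\ g_A\end{pmatrix}. \tag{2.4}
$$

The step is zero if $r=0$. It is undefined if $r>0$ and the matrix is singular.

---

**Algorithm G: General-Purpose Interior-Penalty Method**

*Initialization:* Choose $x^0$ and $\pi=\pi^0\ge2$. Set $\lambda^0=0$ and $k=0$.

**while** $\rho_k:=\rho(x^k,\lambda^k)>0$

1. Set $\epsilon_k=\min\{\rho_k/2,\,1/m\}$ and $\mu=\epsilon_k^2/2$.
2. Let $A=\{j: g_j(x^k)\ge-\rho_k^{1/3}\}$. Try two Newton steps from $x^k$. If they reach a point $x$ with $\rho(x,\lambda^A(x))\le\epsilon_k$, accept this pair and go to Step 5.
3. Start from whichever of $x^k$ and $x^0$ has the smaller value of $\phi$. While $x\in\Omega$ and (2.2)$\,$fails, replace $x$ by the point $x+ts$ of (2.3), or by any point of $\Omega$ at which $\phi$ is smaller still.
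4. If $x\in\Omega$ and $v(x)\le\epsilon_k$, accept $(x,\hat\lambda)$. Otherwise double $\pi$ and return to Step 3.
5. Let $(x^{k+1},\lambda^{k+1})$ be the accepted pair and increase $k$.

*Figure 1: The algorithm uses only $f$, $g$ and their derivatives.*

---

We call the moves in Step 3 *inner iterations*. The next two examples explain the curvature test and the penalty update.

**Example 1.** Minimize $(x_1-1)^2+(x_2-1)^2$ subject to $0\le x_1\perp x_2\ge0$. For every $\pi$, the point $x_1=x_2=2/(2+\pi)$ is an infeasible stationary point of $f+\pi V$. These points tend to the origin, which is a local maximizer satisfying MPCC-LICQ. First-order tests therefore cannot bound $\pi$. The curvature along $(1,-1)/\sqrt2$ is $2-\pi$, which a fixed curvature tolerance detects. □

**Example 2.** Minimize $-x_1$ subject to $0\le x_1\perp x_2\ge0$ and $x_1,x_2\le1$. For $\pi>2$, the point $(0,2/\pi)$ is a local minimizer of $f+\pi V$ and an exact KKT point. As $\pi\to\infty$ these points tend to the origin, where $(1,0)$ is a feasible descent direction. Thus curvature information is not enough if $\pi$ is driven to infinity. For the same reason, a bound $\rho\le\epsilon$ must be accompanied by a multiplier bound independent of $\epsilon$. □

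## 3 Global Convergence Analysis

We begin with the constraint qualification. Given $x$ and vectors $b,d$, write

$$Dh=\nabla h(x)^Tb+d^T\nabla^2h(x)d .$$

The average of $h$ over the two points $x+tb\pm\sqrt{2t}\,d$ is $h(x)+t\,Dh+o(t)$.

**Definition 3.1** *A point $x$ with $v=v(x)>0$ is* $K$-regular *if there are $b,d$ with $\|b\|\le K$ and $\|d\|^2\le K$ such that*

$$(\nabla g_j^Td)^2\le Kg_j^2/v^2\quad\text{for all } j, \tag{3.1a}$$

$$\sum_{g_j>0}\max\{Dg_j,\tfrac12Dg_j\}+\sum_{g_j\le0}\big(Dg_j-K|g_j|/v^2\big)^+\le-1. \tag{3.1b}$$

*The* curvature constraint qualification *(CCQ) holds at a feasible point $x^*$ if, for some $K$, every infeasible point near $x^*$ is $K$-regular.*

The first sum requires the violated constraints to decrease on average. The other terms limit the change in each constraint relative to its current size. Regularity persists when $K$ is increased. If (3.1) holds with $-\theta<0$ in place of $-1$, then $(b/\theta,\,d/\sqrt\theta)$ shows that $x$ is $(K/\theta)$-regular.

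### 3.1 Global Convergence of the Algorithm

The second part of the next lemma is the central estimate.

**Lemma 3.2** *Suppose (2.2) holds at $x$, and $L\ge1$ bounds the gradients and Hessians of $f,g_j$ at $x$.*

1. *We have $\hat\lambda\in(0,\pi)^m$ and $\rho(x,\hat\lambda)\le\max\{\sqrt{2\mu},\,v(x)\}$.*
2. *If $v(x)>\sqrt{2\mu}$ and $x$ is $K$-regular, then $\pi\le10mLK$.*

**Proof.** By (2.2a) and Lemma 2.2,

$$|\hat\lambda_j-\lambda_j|\le\sqrt{W_{jj}}\,\|q\|_B\le\tfrac12\min\{\lambda_j,\pi-\lambda_j\}. \tag{3.2}$$

Thus $\hat\lambda_j\in(0,\pi)$, and $\hat\lambda_j|g_j|\le\frac32\mu$ when $g_j\le0$. Also $\nabla_x\mathcal L(x,\hat\lambda)=\nabla\phi+J^TWJq=-q$. This proves Part 1.

For Part 2, take $b,d$ from Definition 3.1. Since $\|b\|_B^2\le K^2(1+m\pi^2L^2/(4\mu))$, test (2.2a) gives

$$\nabla\phi^Tb\ge-\|q\|_B\|b\|_B\ge-mLK .$$

Test (2.2b) gives $d^THd+4d^TJ^TWJd\ge-4K$. Adding the two inequalities,

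$$-mLK-4K\le Df+\sum_j\lambda_jDg_j+4\sum_jW_{jj}(\nabla g_j^Td)^2. \tag{3.3}$$

We bound the right-hand side using $\mu/v^2\le\frac12$. First, $Df\le2LK$. Next, (3.1a) and Lemma 2.2 give $W_{jj}(\nabla g_j^Td)^2\le K\mu/v^2\le K/2$. If $g_j>0$, then $\lambda_j\in(\pi/2,\pi)$, so

$$\lambda_jDg_j\le\pi\max\{Dg_j,\tfrac12Dg_j\}.$$

If $g_j\le0$, then $\lambda_j|g_j|\le\mu$, so

$$\lambda_jDg_j\le\pi\big(Dg_j-K|g_j|/v^2\big)^++K/2 .$$

By (3.1b), the right-hand side of (3.3) is at most $2LK-\pi+\frac52mK$. Hence $\pi\le10mLK$. □

By Part 1, every accepted pair satisfies $\rho_{k+1}\le\epsilon_k$ and $\lambda^{k+1}\in[0,\pi]^m$. In particular $V(x^{k+1})\le1$, so $x^{k+1}\in\Omega$. We next show that Step 3 terminates. Put $M=2m\pi L\ge4$.

**Lemma 3.3** *Under Assumptions 2.1, each inner iteration lowers $\phi$ by at least $\mu/(16\pi^2M^2)$. Every $x$ within distance one of $\Omega$ with $\phi(x)\le\phi(x^0)$ satisfies*

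$$V(x)\le V(x^0)+4mL/\sqrt\pi,\qquad\phi(x^0)-\phi(x)\le2M. \tag{3.4}$$

*Consequently, one execution of Step 3 takes at most $32\pi^2M^3/\mu$ inner iterations.*

**Proof.** Let $t\le1/(\pi M)$ and write $\Delta_j=g_j(x+ts)-g_j(x)=t\nabla g_j^Ts+e_j$. Since $\|s\|\le\|s\|_B=\sqrt\mu$,

$$\sqrt{W_{jj}}\,|e_j|\le\frac{\pi}{2\sqrt\mu}\cdot\frac{Lt^2\mu}{2}\le\frac{t\sqrt\mu}{16m}.$$

Hence $\sqrt{W_{jj}}\,|\Delta_j|\le2t\sqrt\mu\le\sqrt\mu/4$. By Part 3 of Lemma 2.2, $\psi''\le2W_{jj}$ between $g_j$ and $g_j+\Delta_j$. Therefore

$$\phi(x+ts)-\phi(x)\le\mathcal L(x+ts,\lambda)-\mathcal L(x,\lambda)+\sum_jW_{jj}\Delta_j^2 .$$

The Hessian of $\mathcal L(\cdot,\lambda)$ has norm and Lipschitz constant at most $M$, so its cubic Taylor remainder is at most $t^2\mu/12$. Using $\Delta_j^2\le\frac32t^2(\nabla g_j^Ts)^2+3e_j^2$, we obtain

$$\phi(x+ts)-\phi(x)\le t\nabla\phi^Ts+\tfrac12t^2s^THs+\tfrac74t^2\mu .$$

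If (2.2a) fails, then $\nabla\phi^Ts<-\mu/\pi\le-tM\mu$ and $s^THs\le M\mu$. If only (2.2b) fails, then $\nabla\phi^Ts\le0$ and $s^THs<-4\mu$. In either case (2.3) holds. Backtracking therefore stops at some $t\ge1/(2\pi M)$, which proves the first claim.

Part 4 of Lemma 2.2 gives $f+\pi V-2m\sqrt{\pi L}\le\phi\le f+\pi V$. Together with $|f|\le L$ and $V(x^0)\le mL$, this yields (3.4). The iteration bound follows. □

A point is *stationary for $V$* if $J^Ty=0$ for some $y\in[0,1]^m$ with $y_j=1$ when $g_j>0$ and $y_j=0$ when $g_j<0$.

**Theorem 3.4** *Apply Algorithm G to (1.2) under Assumptions 2.1.*

1. *Suppose $\pi$ never exceeds $\bar\pi$. Then the algorithm stops at a KKT point, or every limit point of $\{x^k\}$ is a KKT point. For $0<\epsilon\le1/m$, it finds a pair with $\rho_k\le\epsilon$ and $\lambda^k\in[0,\bar\pi]^m$ within $2+\log_2(1/\epsilon)$ outer iterations and*
$$O\big(m^3L^3\bar\pi^5\log\bar\pi\cdot\epsilon^{-2}\big)$$
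*inner iterations. The implied constant is absolute.*
2. *Suppose $\pi\to\infty$. The points at which $\pi$ is doubled have a limit point, and every such limit point $\bar x$ is stationary for $V$, with $V(\bar x)\le V(x^0)$. Either $\bar x$ is infeasible or CCQ fails at $\bar x$.*
3. *Let $0<\eta\le1$, and suppose every $x$ with $0<V(x)\le V(x^0)+\eta$ is $K$-regular. Then Part 1 applies with*
$$\bar\pi=\max\{\pi^0,\ 20mLK,\ 32m^2L^2/\eta^2\}.$$

**Proof.** In Part 1, each outer iteration is finite by Lemma 3.3, and $\rho_{k+1}\le\rho_k/2$. The multipliers are bounded, so limit points are KKT points. As long as $\rho_k>\epsilon$ we have $\epsilon_k\ge\epsilon/2$, and always $\epsilon_{k+1}\le\epsilon_k/2$. This bounds the number of outer iterations. Step 3 is repeated at most $\log_2\bar\pi$ times in all. The sum of $1/\mu$ over its executions is therefore at most $(11+8\log_2\bar\pi)\epsilon^{-2}$. Lemma 3.3 now gives the count.

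For Parts 2 and 3, let $\eta\le1$ and $\pi>(4mL/\eta)^2$. By (3.4), the inner iterates satisfy $V\le V(x^0)+\eta$ and stay in $\Omega$. So $\pi$ can be doubled only at a point that satisfies (2.2) and has $v>\sqrt{2\mu}$. If that point is $K$-regular, Lemma 3.2 gives $\pi\le10mLK$. This proves Part 3. It also shows that $\bar x$ in Part 2 exists and cannot be a feasible point satisfying CCQ.

The inequality $V(\bar x)\le V(x^0)$ follows from (3.4). Finally, divide $\nabla f+J^T\hat\lambda=-q$ by $\pi$ and pass to a limit $y$ of $\hat\lambda/\pi$. By (3.2) and Part 1 of Lemma 2.2, $y$ certifies that $\bar x$ is stationary for $V$. □

### 3.2 Relationship to Other Constraint Qualifications

We first justify the name and compare CCQ with MFCQ. All functions in this subsection are twice continuously differentiable.

**Proposition 3.5** *A local minimizer $x^*$ at which CCQ holds is a KKT point. If a system of equalities $c_i=0$ and inequalities satisfies MFCQ at $x^*$, then it satisfies CCQ there after each equality is split in two.*

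**Proof.** Replace $f$ by $f+\|x-x^*\|^2$. Choose a closed ball about $x^*$ in which $x^*$ is the unique feasible minimizer and all infeasible points are $K$-regular. Let $L$ bound the derivatives on this ball. Fix $\pi>10mLK$ so large that all minimizers of $f+\pi V$ on the ball are interior. As $\mu\to0$, $\phi$ converges uniformly to $f+\pi V$. Its minimizers on the ball are thus eventually interior and satisfy (2.2). By Lemma 3.2 they have $\rho\le\sqrt{2\mu}$, with multipliers at most $\pi$. Any limit of them is a feasible minimizer, hence equals $x^*$, and is a KKT point.

Under MFCQ, for infeasible $x$ near $x^*$ there is a uniformly bounded $b$ with $\nabla c_i^Tb=-2c_i/v$ for the equalities and $\nabla g_j^Tb\le-2$ for the inequalities active at $x^*$. Take $d=0$. The first sum in (3.1b) is at most $-1$, and the second vanishes for large $K$. □

We now turn to constraints that violate MFCQ. Call (1.2) a *product system* if there are functions $h_0\equiv1,h_1,h_2,\dots$ such that each constraint has the form

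$$g_j=\pm h_lh_k\quad\text{with } l\ne k.$$

We list only factors that occur, so there are at most $2m$. The algorithm does not need to know them. The system (1.3) is a product system with factors $c_i,x_{1i},x_{2i}$. So are vanishing constraints ($h_1\ge0$, $h_1h_2\le0$), switching constraints ($h_1h_2=0$), and mixtures of these with shared factors.

For $0<\delta<1$, we say that *$\delta$-LICQ* holds at $x$ if the Jacobian of the factors with $|h_l(x)|\le\delta$ has a right inverse of norm at most $1/\delta$. For (1.3), MPCC-LICQ at $x^*$ implies $\delta$-LICQ near $x^*$ for some $\delta$.

**Theorem 3.6** *Let a product system satisfy $\delta$-LICQ at $x$, and let $L\ge1$ bound the factors and their first two derivatives at $x$. Put $K=20mL^2/\delta^5$. If $0<v(x)\le1/(mK)$, then $x$ is $K$-regular.*

**Proof.** Call a factor *small* if $|h_l|\le\delta$ and *large* otherwise. Put $\Gamma=5mL^2/\delta^4$, so that $m\Gamma v\le\delta/4$. Since $v<\delta^2$, every violated constraint has a small factor. Fix $i$ with $g_i=v$. Both factors of $g_i$ have absolute value at least $v/L$.

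We shall choose $b,d$ so that $\nabla h_l^Td=\alpha_lh_l$ and $Dh_l=\beta_lh_l$ for certain numbers $\alpha_l,\beta_l$. For $g_j=\pm h_lh_k$, the product rule then gives

$$\nabla g_j^Td=(\alpha_l+\alpha_k)g_j,\qquad Dg_j=(\beta_l+\beta_k+2\alpha_l\alpha_k)g_j. \tag{3.5}$$

*Case 1: a small factor $h_l$ of $g_i$ occurs together with a large factor in some violated constraint $g_j$.* Take $d=0$. Choose $\|b\|\le1/\delta$ with $\nabla h_l^Tb=-\operatorname{sign}h_l$ and $\nabla h_r^Tb=0$ for the other small factors. All $\alpha$'s are zero, $\beta_l=-1/|h_l|$, and $\beta_r=0$ for the other small factors. For large factors, $|\beta_r|\le L/\delta^2\le\Gamma$. By (3.5), every violated constraint has $Dg\le\Gamma v$, and $Dg_j\le-\delta+\Gamma v$.

*Case 2: there is no such factor.* Then both factors $h_l,h_k$ of $g_i$ are small. Choose $d$ with $\|d\|^2\le2/\delta^2$ such that

$$\nabla h_l^Td=\operatorname{sign}h_l,\qquad\nabla h_k^Td=-\operatorname{sign}h_k,$$

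and $\nabla h_r^Td=0$ for the other small factors. Choose $b$ so that $Dh_r=0$ for all small factors. This can be done with $\|b\|\le\sqrt{2m}\,L\|d\|^2/\delta\le3mL/\delta^3$.

Now $\alpha_l=1/|h_l|$ and $\alpha_k=-1/|h_k|$. All other coefficients of small factors are zero, and those of large factors are at most $\Gamma$ in absolute value. A violated constraint with two small factors has $Dg\le0$, and $Dg_i=-2$. A violated constraint with a large factor contains neither $h_l$ nor $h_k$, so it has $Dg\le\Gamma v$.

In both cases the first sum in (3.1b) is at most $-\delta/2+m\Gamma v\le-\delta/4$. All coefficients are at most $L/v$ in absolute value, so (3.5) gives

$$(\nabla g_j^Td)^2\le4L^2g_j^2/v^2,\qquad|Dg_j|\le4L^2|g_j|/v^2$$

for every $j$. Each of $\|b\|$, $\|d\|^2$ and $4L^2$ is at most $\Gamma$. Thus (3.1) holds with constant $\Gamma$ and right-hand side $-\delta/4$. Rescaling gives $K=4\Gamma/\delta$. □

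MPCCs often contain dependent constraints as well, and [17] asks for methods that cope with both kinds of degeneracy. We say that *MPCC-CRCQ* holds at $x^*$ if every subfamily of the functions $c_i,x_{1i},x_{2i}$ vanishing at $x^*$ has gradients of constant rank near $x^*$. This always holds when $c$ is affine.

*Guignard's condition* says that the tangent cone and the linearized cone of (1.2) have the same polar. If it fails, some differentiable objective has $x^*$ as a local minimizer without KKT multipliers [11].

**Theorem 3.7** *If (1.3) satisfies MPCC-CRCQ and Guignard's condition at a feasible point $x^*$, then it satisfies CCQ there.*

**Proof.** We use two facts about a system of $C^2$ equalities and inequalities that are active at $x^*$ and satisfy the constant rank condition there [1]:

- **(F1)** Near $x^*$, the distance to the solution set is at most a constant times the largest violation.
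- **(F2)** An inequality whose gradient is orthogonal to the whole linearized cone holds with equality at all solutions near $x^*$.

Call $i$ a *corner* if $x^*_{1i}=x^*_{2i}=0$. Each active constraint other than a corner product can be written $g_j=a_jh_j$. Here $a_j$ is smooth and positive near $x^*$, and $h_j$ is one of $\pm c_i,\pm x_{1i},\pm x_{2i}$. The linearized cone is $C=\{d:\nabla h_j(x^*)^Td\le0\text{ for all }j\}$. The tangent cone lies in

$$T=\{d\in C:\ d_{1i}d_{2i}=0\text{ at every corner}\},$$

a finite union of polyhedral cones. By Guignard's condition, every vector of $C$ is therefore a finite sum of vectors of $T$.

Let $x$ be infeasible and near $x^*$, and put $\tau=\kappa v$ for a small fixed $\kappa\in(0,1)$. Below, $o(1)$ refers to $x\to x^*$. The vectors $b,d$ will be bounded, so constraints inactive at $x^*$ satisfy (3.1a) and contribute nothing to (3.1b).

*Case 1: $\max_jh_j(x)>\tau$.* Let $x'$ be a nearest point of $\{h\le0\}$, and put $t=\|x-x'\|$, $b=(x'-x)/t$ and $d=0$. Taylor's formula gives $\nabla h_j^Tb\le-h_j/t+o(1)$, hence $Dg_j\le-g_j/t+o(1)$. For corner products, $Dg=o(1)$. By (F1), some ratio $g_j/t$ exceeds a positive constant. Lipschitz continuity of $h$ gives $1/t=O(1/v)$. So for large $K$, the first sum in (3.1b) is below a negative constant and the second is $o(1)$.

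*Case 2: $h_j(x)\le\tau$ for all $j$.* Let $I=\{j:|h_j(x)|\le\tau\}$. For small $\kappa$, the violation $v$ must be attained by a corner product $x_{1i}x_{2i}$. Both of its factors lie in $[-\tau,1]$, so both are at least $v$. By (F1), the system $h\le0$, $h_I=0$ has a solution $x'$ within $O(\tau)$ of $x$. For small $\kappa$, therefore, $x'_{1i},x'_{2i}>0$.

By (F2), neither $d_{1i}$ nor $d_{2i}$ vanishes identically on the face

$$F=\{d\in C:\ \nabla h_j(x^*)^Td=0,\ j\in I\}.$$

When a vector of a face is written as a sum of vectors of $C$, the summands lie in that face. Hence there are $u,u'\in T\cap F$ with $u_{1i}>0$ and $u'_{2i}>0$. Fix one such pair for each of the finitely many choices of $(I,i)$, and let $\bar d=u-u'$. At every corner $l$,

$$\bar d_{1l}\bar d_{2l}=-u_{1l}u'_{2l}-u'_{1l}u_{2l}\le0,$$

with strict inequality for $l=i$.

Let $d$ be the orthogonal projection of $\bar d$ onto the null space of the Jacobian of $h_I$ at $x$. By constant rank, $d=\bar d+o(1)$. Choose a bounded $b$ with $Dh_j=0$ on a maximal subfamily of $I$ with independent gradients. By the constant rank theorem, the other $h_j$, $j\in I$, are $C^2$ functions of this subfamily. The chain rule then gives $Dh_j=0$ for all $j\in I$.

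For every $j$ we have $|\nabla h_j^Td|=O(|h_j|/v)$, since either $j\in I$ or $h_j<-\tau$. The product rule gives (3.1a) for all constraints. For $j\in I$, $Dg_j=h_jDa_j=o(1)$. For $j\notin I$, $Dg_j$ is bounded and $h_j<-\tau$, so the term in (3.1b) vanishes for large $K$. A corner product has $Dg=2\bar d_{1l}\bar d_{2l}+o(1)$. The left-hand side of (3.1b) is again below a negative constant.

In both cases, rescaling completes the proof. □

We can now state the global result for MPCCs.

**Corollary 3.8** *Apply Algorithm G to (1.2)–(1.3) under Assumptions 2.1. Suppose every feasible point satisfies MPCC-LICQ, or else MPCC-CRCQ and Guignard's condition.*

1. *If $\pi$ stays bounded, the algorithm stops at a strongly stationary point or has only strongly stationary limit points. Otherwise, the points at which $\pi$ is doubled accumulate only at infeasible stationary points of $V$.*
2. *There is $\eta>0$, depending only on the constraints, such that $\pi$ stays bounded whenever $V(x^0)\le\eta$.*
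3. *If $\delta$-LICQ holds wherever $V\le\delta$, one can take $\eta=\delta^5/(40m^2L^2)$. For such starts, the multipliers are bounded by a polynomial in $m,L,1/\delta,\pi^0$. For $\epsilon\le1/m$, the number of iterations needed to reach $\rho\le\epsilon$ is at most such a polynomial times $\epsilon^{-2}$.*

**Proof.** By Theorems 3.6 and 3.7, CCQ holds at every feasible point. Part 1 then follows from Theorem 3.4. By compactness, there are $K$ and $\eta\in(0,\frac12]$ such that every point with $0<V\le2\eta$ is $K$-regular. Part 3 of Theorem 3.4 gives Part 2. Theorem 3.6 supplies the explicit constants in Part 3. □

By compactness, the hypothesis of Part 3 holds for some $\delta$ whenever MPCC-LICQ holds on the feasible set. The feasible set can have $2^p$ branches, but their number does not enter the bound.

### 3.3 Evaluation Complexity

If $L$ and $\delta$ are known, the inner iterations can be run on Taylor models, as in regularization methods [6, 18]. This reduces the number of evaluations to $O(\epsilon^{-3/2})$, the order that is optimal for unconstrained problems with Lipschitz Hessians in arbitrary dimension [5].

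Given $\epsilon\in(0,1]$, set

$$K'=\frac{20m(2L)^2}{(\delta/2)^5},\quad\eta=\frac1{3mK'},\quad\pi=\Big(\frac{4mL}{\eta}\Big)^2,\quad\mu=\frac{\epsilon^2}8,\quad R=\frac{\sqrt\epsilon}{2M},$$

where again $M=2m\pi L$. At an *anchor* $z$, initially $x^0$, let $\tilde g_j$ be the second-order Taylor polynomial of $g_j$. Let $\tilde f$ be that of $f$ plus $\frac M3\|x-z\|^3$, and let $\tilde\phi$ be the resulting barrier function.

Starting from $z$, take the steps (2.3) for $\tilde\phi$. Whenever $\|x-z\|>R$, make $x$ the new anchor. Stop when the model satisfies (2.2) at a point with $\|x-z\|\le R$.

**Theorem 3.9** *Consider (1.2)–(1.3) under Assumptions 2.1. Suppose that $\delta$-LICQ holds wherever $V\le\delta$ and that $V(x^0)\le\eta$. The procedure returns a pair with $\rho(x,\hat\lambda)\le\epsilon$ and $\hat\lambda\in[0,\pi]^m$. It evaluates the functions and their first two derivatives at no more than $1+96M^3\epsilon^{-3/2}$ points. The number of inner iterations is at most $\epsilon^{-2}$ times a polynomial in $m,L,1/\delta$.*

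**Proof.** Every trial point lies within $R+\sqrt\mu\le1$ of its anchor. Since $\psi$ is $\pi$-Lipschitz, for $z\in\Omega$ we have

$$\phi(x)\le\tilde\phi(x)-\tfrac M6\|x-z\|^3,\qquad\tilde\phi(z)=\phi(z). \tag{3.6}$$

By induction and (3.4), all iterates satisfy $\phi(x)\le\phi(x^0)$ and $V(x)\le2\eta$, and so lie in $\Omega$.

From one anchor to the next, $\phi$ falls by at least $MR^3/6$. By (3.4), there are at most $12/R^3$ changes of anchor. On the unit ball about $z$, the model Hessians and their Lipschitz constants are at most $3M$. The first claim of Lemma 3.3, with $3M$ in place of $L$, shows that each step lowers $\tilde\phi$ by at least $\mu$ divided by a polynomial. By (3.6), a change of anchor does not raise the current model value, and that value is never below $\phi(x)$. This bounds the number of steps.

At the final point, the values and gradients of $\tilde g_j$ and $g_j$ differ by at most $LR^2$, and $mLR^2\le\min\{\eta,\epsilon/2\}$. The gradients and Hessians of $\tilde f,\tilde g_j$, and the values of $\tilde g_j$, are bounded by $2L$. The bounds and products in (1.3) equal their own Taylor polynomials, so the model is again a product system. It satisfies $(\delta/2)$-LICQ, and its violation $\tilde v$ is at most $3\eta=1/(mK')$.

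If $\tilde v>\epsilon/2=\sqrt{2\mu}$, then Theorem 3.6 and Lemma 3.2 give $\pi\le20mLK'$, which is false. So the model residual is at most $\epsilon/2$, by Lemma 3.2. The gradients of the true and model Lagrangians differ by at most $\frac32MR^2\le\epsilon/2$. Hence $\rho(x,\hat\lambda)\le\epsilon$. □

## 4 Local Convergence Analysis

We return to Algorithm G and show that it eventually takes only Newton steps near a solution satisfying a second-order condition. No assumption is made about which multipliers the global phase produces.

Let $x^*$ be a KKT point of (1.2) with active set $A_*$ and multiplier set $\Lambda$. Let $J_*$ be the Jacobian of $g_{A_*}$ at $x^*$, and let $N$ be its null space. Let $C_2$ be the set of $d$ such that $\nabla f(x^*)^Td=0$, $J_*d\le0$, and

$$\sum_{j\in A_*}y_j\,d^T\nabla^2g_j(x^*)d\le0\quad\text{whenever } y\ge0,\ J_*^Ty=0. \tag{4.1}$$

**Definition 4.1** *The* second-order condition *holds at $x^*$ if $d^T\nabla^2_{xx}\mathcal L(x^*,\lambda)d>0$ for all $\lambda\in\Lambda$ and all nonzero $d\in C_2\cup N$.*

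The MPCC second-order sufficient condition (MPCC-SOSC) of [17] uses the Lagrangian without the product constraints. It requires positive curvature along all nonzero $d$ with $\nabla f(x^*)^Td=0$, $J_*d\le0$ and $d_{1i}d_{2i}=0$ for every $i$. Under MPCC-LICQ, the multiplier in that Lagrangian is unique.

**Lemma 4.2** *For (1.3), MPCC-SOSC at every strong stationarity multiplier implies the second-order condition.*

**Proof.** Let $d\in C_2\cup N$. Then $\nabla f(x^*)^Td=0$ and $J_*d\le0$. If $x^*_{1i}=0<x^*_{2i}$, the latter inequality forces $d_{1i}=0$, and likewise with the roles exchanged. At a corner, $d\in N$ gives $d_{1i}=d_{2i}=0$. If $d\in C_2$, then $d_{1i},d_{2i}\ge0$. The corner product has zero gradient, so (4.1) gives $d_{1i}d_{2i}\le0$.

Thus $d_{1i}d_{2i}=0$ for all $i$, and the products contribute nothing to $d^T\nabla^2_{xx}\mathcal L\,d$. What remains is the quadratic form in MPCC-SOSC. □

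In the next two lemmas, the Hessians are locally Lipschitz, $\pi$ is fixed, and the second-order condition holds at $x^*$.

**Lemma 4.3** *We have $\|x-x^*\|^2=O(\rho(x,\lambda))$ for $x$ near $x^*$, uniformly in $\lambda\in[0,\pi]^m$.*

**Proof.** Otherwise there is a sequence with $t=\|x-x^*\|\to0$ and $\rho=o(t^2)$. Set $\lambda_j$ to zero whenever $g_j(x)<-\rho$; this changes $\lambda_j$ by at most $\rho$. Eventually $\lambda$ is supported on $A_*$, and both $\nabla_x\mathcal L(x,\lambda)$ and $\lambda^Tg(x)$ are $o(t^2)$.

Pass to limits $\lambda\to\bar\lambda\in\Lambda$ and $(x-x^*)/t\to d$, and put $\gamma=d^T\nabla^2_{xx}\mathcal L(x^*,\bar\lambda)d$. Expanding $\mathcal L(\cdot,\lambda)$ about $x$ gives

$$f(x^*)-f(x)=\tfrac12\gamma t^2+o(t^2).$$

Expanding $\mathcal L(\cdot,\bar\lambda)$ about $x^*$ and using $g(x)\le\rho$ gives

$$f(x)-f(x^*)\ge\tfrac12\gamma t^2+o(t^2).$$

Hence $\gamma\le0$ and $\nabla f(x^*)^Td=0$. Expanding $g_j(x)\le o(t^2)$ about $x^*$ gives $J_*d\le0$ and (4.1). So $d\in C_2$, a contradiction. □

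The following estimate is of the type used for stabilized Newton methods in [13, 23]. We prove it for our choice of multipliers.

**Lemma 4.4** *Suppose $\Lambda_\pi=\Lambda\cap[0,\pi]^m$ is nonempty and $A=A_*$. If $e=\|x-x^*\|$ is small, then $\rho(x,\lambda^A(x))=O(e)$, the Newton step is defined, and $\|x+\Delta x-x^*\|=O(e^2)$.*

**Proof.** Write $\lambda=\lambda^A(x)$ and $H=\nabla^2_{xx}\mathcal L(x,\lambda)$, and identify multipliers with their components in $A$. Comparison with a member of $\Lambda_\pi$ gives $r=O(e)$, hence the bound on $\rho$. We may assume $e>0$. Hoffman's error bound for linear systems gives $\lambda^*\in\Lambda_\pi$ with $\lambda-\lambda^*=O(e)$. Then

$$\nabla_x\mathcal L=H(x-x^*)+J_A^T(\lambda-\lambda^*)+O(e^2),\qquad g_A=J_A(x-x^*)+O(e^2). \tag{4.2}$$

Along any sequence $x\to x^*$, a subsequence of the matrices $H$ converges to a matrix $\bar H$ that is positive definite on $N$.

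We first show that $e=O(r)$. If $r=o(e)$ along a sequence, a limit $d$ of $(x-x^*)/e$ lies in $N$, by the second equation of (4.2). Multiplying the first by $d/e$ gives $d^T\bar Hd=0$, which is impossible. In particular, $J_A-J_*=O(r)$.

Next we claim that, for all $z$ and $w$,

$$\|z\|+r\|w\|=O\big(\|Hz+J_A^Tw\|+\|J_Az-rw\|\big). \tag{4.3}$$

If not, take a sequence $x\to x^*$ with $\|z\|+r\|w\|=1$ along which both terms on the right tend to zero. Split $w=w'+w''$, with $w'$ in the range of $J_*$ and $J_*^Tw''=0$. The first term shows that $J_*^Tw'$ is bounded, and hence so is $w'$. The second then gives $J_*z-rw''\to0$. These two vectors are orthogonal, so each tends to zero.

Thus $rw\to0$, and $z$ has a limit $\bar z\in N$ of norm one. Multiplying $Hz+J_A^Tw$ by $\bar z$ gives $\bar z^T\bar H\bar z=0$, a contradiction. This proves (4.3).

By (4.3), the matrix in (2.4) is nonsingular. Take $z=x+\Delta x-x^*$ and $w=\lambda+\Delta\lambda-\lambda^*$. By (2.4) and (4.2), both terms on the right of (4.3) are $O(e^2)$. □

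**Theorem 4.5** *Let Assumptions 2.1 hold, and suppose Algorithm G generates an infinite sequence with bounded $\pi$. If a limit point $x^*$ satisfies the second-order condition, then $x^k\to x^*$. For all large $k$ the trial in Step 2 is accepted, and each of its two Newton steps satisfies $\|x+\Delta x-x^*\|=O(\|x-x^*\|^2)$.*

**Proof.** Eventually $\pi$ is constant. Taking a limit of the multipliers shows that $\Lambda_\pi$ is nonempty. Let $k$ be large, with $e_k=\|x^k-x^*\|$ small. By Lemma 4.3, $|g_j(x^k)|=O(\rho_k^{1/2})$ for $j\in A_*$, while the other constraints are bounded away from zero. Step 2 therefore selects $A=A_*$.

By Lemma 4.4, the two Newton steps are defined and reach a point whose error and residual are $O(e_k^4)$. By Lemma 4.3 this is $O(\rho_k^2)$, which is below $\epsilon_k=\rho_k/2$. The point is accepted, and both the error and the residual decrease. The argument now applies to $k+1$, and the result follows by induction. □

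Corollary 3.8, Lemma 4.2 and Theorem 4.5 together give the result announced in the abstract. Under the hypotheses of Corollary 3.8 and with $V(x^0)\le\eta$, all limit points are strongly stationary. If one of them satisfies MPCC-SOSC for all its multipliers, the whole sequence converges to it quadratically.

## 5 Conclusions

For bounded MPCCs that satisfy MPCC-LICQ, or the constant rank and Guignard conditions, a solver does not need to recognize complementarity in order to reach strongly stationary points from a nearly feasible start. It suffices to test for strongly negative curvature and to increase the penalty only when the violation exceeds a multiple of $\sqrt\mu$ at a solved barrier problem, or leaves the prescribed level set. Boundedness of the penalty parameter and termination of the inner iteration, both hypotheses in [17], are then conclusions. Fast local convergence needs no strict complementarity.

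The results have limits. They do not cover minimizers without KKT multipliers, which combinatorial methods such as [19] can treat. From a distant start, an infeasible stationary point remains possible, as one expects since feasibility of linear complementarity systems is NP-hard. The polynomial bounds have high degree, and we report no numerical experiments. Whether the curvature test improves production interior codes remains to be tested.
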